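# The Memory Cost of Localized Adaptive Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive risk control (ARC) holds the long-term risk of a set predictor at a target level on every data sequence, while storing a single number. Its localized version, L-ARC, controls the risk across a class of weighting functions, but stores every past input. In this work, we determine how much memory localization requires. For every bounded class of weighting functions, the number of bits needed for worst-case deterministic localized risk control equals, up to logarithmic factors, the metric entropy of the set of input distributions in the distance induced by the class. The lower bound applies to all algorithms, and is proved by turning any scheme that controls the risk into a code for distributions. For kernel classes, the characterization is tight up to constant factors in the risk gap and dimension-free logarithmic factors in the memory. Statistical guarantees can be much cheaper. With a localized radial basis function kernel in high dimension $d$, a gap $\varepsilon$ costs $\tilde\Theta(d/\varepsilon^2)$ bits in the worst case, but only $\tilde\Theta(1/\varepsilon^2)$ bits on i.i.d. data.

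## 1 Introduction

Online calibration adjusts the prediction sets of a pre-trained model using feedback on past decisions. It is meant to run for as long as the model is deployed, so its memory should not grow with time. This is easy to arrange when reliability is required on average over all inputs. It is less clear what is possible when reliability is required on each of many overlapping subpopulations.

As an example, consider a segmentation model that serves several hospitals and is calibrated locally in a $d$-dimensional embedding of the images. The calibrator could retain past embeddings, a compressed summary of them, or a few counters. It is never asked to reproduce the data, or even to predict well. It only has to keep its own errors balanced, so one may hope that it can forget almost everything. This paper shows that it cannot: keeping the errors balanced on every sequence takes as much memory as describing the distribution of the inputs.

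### 1.1 Adaptive Risk Control

At time $t$, the model observes an input $X_t\in\mathcal X$. Given a score $s:\mathcal X\times\mathcal Y\to[0,1]$ and a threshold function $g_t$, it outputs the set
$$C(X_t,g_t)=\{y\in\mathcal Y:s(X_t,y)\le g_t(X_t)\}$$
and incurs the loss $L_t=\mathcal L(C(X_t,g_t),Y_t)$. The main example is the miscoverage loss $\mathcal L(C,y)=\mathbb 1\{y\notin C\}$. For a target $\alpha\in(0,1)$, we write
$$z_t=L_t-\alpha,\qquad a=\min\{\alpha,1-\alpha\}.$$
ARC uses a threshold that is constant in $x$ and moves it in proportion to $z_t$. The average of the $z_t$ then tends to zero on every sequence [Gibbs and Candès, 2021; Feldman et al., 2022].

### 1.2 Localized Risk and Memory

Following Gibbs et al. [2023], localization is specified by a class $\mathcal W$ of weighting functions, which we take to have values in $[-1,1]$. A scheme has *statistical gap* at most $\varepsilon$ if, on i.i.d. data,
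$$\limsup_{t\to\infty}\ \mathbb E\sup_{w\in\mathcal W}\Big|\mathbb E_{X,Y}\big[w(X)\big(\mathcal L(C(X,g_t),Y)-\alpha\big)\big]\Big|\le\varepsilon,\tag{1}$$
where $(X,Y)$ is an independent test pair. It has *worst-case gap* at most $\varepsilon$ if, on every sequence,
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t=1}^Tw(X_t)z_t\Big|\le\varepsilon\quad\text{for all }w\in\mathcal W.\tag{2}$$

L-ARC [Zecchin and Simeone, 2024] takes its weights from the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $k$, and adds one kernel term to the threshold at each step. Its authors bound the localized statistical risk of the time-averaged threshold, as well as the marginal worst-case risk. They identify the linear growth of the memory as a main limitation. They also observe experimentally that truncation trades localization for memory, and leave guarantees for bounded memory open.

With unbounded memory, even (2) is easy to obtain. If $k(x,x)\le1$ and $g_1=0$, the unregularized update
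$$g_{t+1}=g_t+z_tk(X_t,\cdot)\tag{3}$$
satisfies $\|g_{T+1}\|_{\mathcal H}^2\le3T$, by inequality (4) below. This gives gap zero on the unit ball of $\mathcal H$. The argument is a standard one [Vovk, 2007; Ramalingam et al., 2025; Angelopoulos et al., 2025]. Restarting (3) every $m$ steps gives gap $\sqrt{3/m}$ with $m$ stored inputs. The question is what the best scheme can do with a given memory.

### 1.3 The Memory Cost of Localization

Let $H(\delta)$ be the number of bits needed to describe an input distribution so that the mean of every $w\in\mathcal W$ is known to within $\delta$. The main results, stated in Section 2.3, are as follows.

- For **every class** $\mathcal W$, the least memory that achieves (2) is $H(\varepsilon)$, up to logarithmic factors in the memory and in the gap (Theorem 2). The lower bound allows unlimited computation, a free clock, full label feedback, and uninformative prediction sets.
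- For **every bounded kernel**, the factor in the gap is a constant, and the factor in the memory is a power of $\log(1/\varepsilon)$ that depends on neither the kernel nor the dimension (Theorem 3).
- The statistical guarantee (1) needs only $\tilde O(\varepsilon^{-2})$ bits for every bounded kernel (Theorem 1). It is therefore cheaper than (2) by a factor that can be as large as the input dimension (Corollary 1).

## 2 Localized Risk Control with Finite Memory

### 2.1 Setting

An *$M$-bit scheme* has a state $q_t\in\{0,1\}^M$, with $q_1$ fixed, and operates as
$$g_t=G_t(q_t,\cdot),\qquad q_{t+1}=U_t(q_t,X_t,Y_t).$$
The maps $G_t$ and $U_t$ are arbitrary. They may depend on $t$ and on a read-only random tape, so only data-dependent memory is counted. The outer expectation in (1) includes the tape. The guarantee (2) is deterministic, like that of ARC, and must hold for every tape. We write $M^*(\varepsilon)$ for the least $M$ that achieves (2) under the miscoverage loss. A guarantee at a single finite horizon implies (2) by restarting, so our lower bounds cover finite horizons too.

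The upper bounds hold for all losses of the following kind.

**Assumption 1** (Bounded and monotone loss). *The loss takes values in $[0,1]$, does not increase when the set grows, and satisfies $\mathcal L(\mathcal Y,y)\le\alpha\le\mathcal L(\emptyset,y)$.*

A negative threshold gives $z_t\ge0$, and a threshold of at least one gives $z_t\le0$. Hence
$$z_t\big(g_t(X_t)-\theta\big)\le1\quad\text{for all }\theta\in[0,1].\tag{4}$$

All measures on $\mathcal X$ below, other than data distributions, have finite support. We write $[x]$ for the point mass at $x$, and
$$\langle w,\mu\rangle=\sum_xw(x)\mu(x),\qquad\|\mu\|=\sup_{w\in\mathcal W}|\langle w,\mu\rangle|.$$
Neither this seminorm nor (2) changes when $\mathcal W$ is replaced by its absolutely convex hull, so we take $\mathcal W$ convex and symmetric. Let $\mathcal P$ be the set of probability measures. The *metric entropy* is
$$H(\delta)=\log\min\{|\mathcal N|:\ \mathcal N\subseteq\mathcal P,\text{ every }p\in\mathcal P\text{ is within }\delta\text{ of }\mathcal N\},$$
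where $\log$ has base two.

By a *kernel class* we mean the unit ball of the RKHS of a kernel with $k(x,x)\le1$. In this case $\|\mu\|=\|\sum_x\mu(x)k(x,\cdot)\|_{\mathcal H}$, and the distance on $\mathcal P$ is the maximum mean discrepancy. Constant weights can be included by using the kernel $(k+1)/2$.

### 2.2 Compressed L-ARC

Compressed L-ARC restarts every $m=2^J$ steps. Within an epoch, it maintains an approximation $\hat S_t$ of the error measure $\sum_{i<t}z_i[X_i]$.

Let $\mathcal S$ be the set of signed measures with $\sum_x|\mu(x)|\le1$. For a resolution $\delta>0$, fix a smallest codebook $\mathcal B\subseteq\mathcal S$ that covers $\mathcal S$ at radius $\delta/(J+1)$. A *level-$j$ codeword* is an element of $2^j\mathcal B$. Each new term $z_t[X_t]$ is rounded to a level-0 codeword. Whenever two level-$j$ codewords are present, their sum is rounded to a level-$(j+1)$ codeword, which replaces them. The measure $\hat S_t$ is the sum of the stored codewords.

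Given a fixed baseline $g^0:\mathcal X\to[0,1]$ and a gain $\Gamma>0$, the threshold is
$$g_t=g^0+\Gamma f_{\hat S_t}.\tag{5}$$
For kernel classes and general classes we use, respectively,
$$f_S(x)=\frac{\sum_{x'}S(x')k(x',x)}{\sqrt{\delta^{-2}+\|S\|^2}}\qquad\text{and}\qquad f_S(x)=\frac{\sum_{i=1}^Qe^{\delta\langle w_i,S\rangle}w_i(x)}{\sum_{i=1}^Qe^{\delta\langle w_i,S\rangle}},\tag{6}$$
where the list $w_1,\dots,w_Q\in\mathcal W$ is specified in Appendix B.2. The scheme is deterministic and uses only loss feedback.

### 2.3 Theoretical Guarantees

Throughout, $\varepsilon\in(0,1/2]$. Constants depend only on $\alpha$ unless stated otherwise.

#### 2.3.1 Statistical Localized Risk Control

**Assumption 2** (Lipschitz risk). *For some $\rho\ge1$ and all $x$, the conditional risk $r(x,\theta)=\mathbb E[\mathcal L(C(x,\theta),Y)\mid X=x]$ is $\rho$-Lipschitz in the threshold $\theta$.*

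**Theorem 1.** *For every kernel class with a measurable kernel and a separable RKHS, there is a scheme with $O(\varepsilon^{-2}\log(\rho/\varepsilon))$ bits that has statistical gap at most $\varepsilon$ under Assumptions 1 and 2. On every sequence and every tape, it also satisfies $\limsup_T|T^{-1}\sum_{t\le T}z_t|\le\varepsilon$.*

*Proof.* See Appendix A. ∎

The scheme is L-ARC run on random features in finite precision. Both types of guarantee considered by Zecchin and Simeone [2024] are thus available with constant memory, and for the deployed threshold itself.

#### 2.3.2 Worst-Case Deterministic Localized Risk Control

**Theorem 2.** *There is a constant $C$ such that the following holds for every class $\mathcal W$.*

*(a) If an $M$-bit scheme has worst-case gap at most $\varepsilon$ for the miscoverage loss, then*
$$H(C\Lambda^2\varepsilon)\le C\Lambda(M+\Lambda),\qquad\text{where }\Lambda=\log\frac{M+2}{\varepsilon}.$$

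*(b) Suppose that the entropies below are finite. Under Assumption 1, compressed L-ARC can be tuned to use at most*
$$C\Lambda\Big(H\Big(\frac{\varepsilon}{C\Lambda}\Big)+\Lambda\Big)\text{ bits},\qquad\text{where }\Lambda=\log\frac{H(\varepsilon/C)+2}{\varepsilon},$$
*and to satisfy, for every sequence and every $T$,*
$$\sup_{w\in\mathcal W}\Big|\frac1T\sum_{t=1}^Tw(X_t)z_t\Big|\le\varepsilon+\frac{C\,(H(\varepsilon/C)+\Lambda)}{\varepsilon^2T}.$$

*Proof.* See Appendix B. ∎

Part (b) does not rely on uninformative sets. For the miscoverage loss and any $\tau\in(0,1]$, the long-term average pinball loss can be kept at most $\tau$ above that of the baseline $g^0$, with $C$ depending on $\tau$.

The difficulty in part (a) is that the scheme chooses the signs $z_t$ and makes them cancel, so its state need not determine any sum of inputs. The proof runs the scheme repeatedly on shrinking subsamples of a distribution and reads a description of that distribution off the states visited.

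**Theorem 3.** *There is a constant $C$ such that, for every kernel class and with $\Lambda=\log(2/\varepsilon)$,*
$$\frac{H(C\varepsilon)}{C\Lambda^7}-1\ \le\ M^*(\varepsilon)\ \le\ C\Lambda^5\big(H(\varepsilon/C)+1\big).$$

*Proof.* See Appendix C. ∎

Artstein et al. [2004a] proved that the log-covering numbers $\log N(K,D)$ and $\log N(D,K^\circ)$, for a symmetric convex body $K$ and the Euclidean ball $D$, agree up to absolute constants in value and radius, in every dimension. By this duality and the bound (10) below, $H$ may be replaced in Theorem 3 by the sup-norm entropy of the unit ball of $\mathcal H$.

## 3 Examples

### 3.1 Radial Basis Function Kernel

The experiments on L-ARC use $k(x,x')=\exp(-\|x-x'\|_2^2/l)$, where a smaller length scale $l$ means stronger localization.

**Corollary 1.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $l\le1$, and let $\varepsilon$ be below a small constant. The following hold up to powers of $\log(1/(l\varepsilon))$.*

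*(a) For fixed $d$, $M^*(\varepsilon)+1$ is of order $\min\{l^{-d/2},\varepsilon^{-2}\}$.*

*(b) For fixed $l$ and $d\ge\varepsilon^{-2}$, $M^*(\varepsilon)$ is of order $d/\varepsilon^2$.*

*(c) If $l\le1/(4\ln(2/\varepsilon^2))$ and $d\ge4\log(4/\varepsilon)$, then $M^*(\varepsilon)$ is of order $d/\varepsilon^2$. In contrast, for $\mathcal Y=[0,1]$, $s(x,y)=y$ and $\rho=2$, the least memory for statistical gap $\varepsilon$ is of order $1/\varepsilon^2$.*

*Constants may depend on $d$ in (a) and on $l$ in (b).*

*Proof.* See Appendix D. ∎

In low dimension, the cost is about one counter per cell of width $\sqrt l$. In high dimension, the restarted update (3), which stores about $\varepsilon^{-2}$ rounded inputs, is optimal. No form of sketching improves on it by more than logarithmic factors.

### 3.2 Matérn Kernels

Suppose $\mathcal H$ is norm-equivalent to the Sobolev space of order $\sigma>d/2$ on $[0,1]^d$. Its unit ball has sup-norm entropy of order $\delta^{-d/\sigma}$ [Birman and Solomjak, 1967]. Theorem 3 gives $M^*(\varepsilon)=\tilde\Theta(\varepsilon^{-d/\sigma})$, which is polynomially smaller than a window of $\varepsilon^{-2}$ inputs.

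### 3.3 Overlapping Groups

Let $\mathcal X=\{0,1\}^N$ record membership in $N$ groups, and let the weights be the coordinates. Then $M^*(\varepsilon)\ge cN-1$ for all $\varepsilon\le a/24$, with $c>0$ an absolute constant (Appendix D). The linear number of counters in group-conditional ARC [Ramalingam et al., 2025] is therefore necessary, even for a constant gap.

## 4 Related Work

Localized long-term guarantees are known for groups [Bastani et al., 2022; Ramalingam et al., 2025; Angelopoulos et al., 2025] and for kernels [Vovk, 2007; Dwork et al., 2024; Perdomo and Recht, 2025]. These methods store at least one counter per group or one term per observation. Recent lower bounds concern the conflict between long-term and training-conditional coverage [Gui et al., 2026; Liang et al., 2026]. Wang and Simeone [2026] limit the number of predictions awaiting delayed feedback. We know of no earlier lower bound on the memory needed for localization.

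Memory has been studied for regret minimization, both with kernels [Kivinen et al., 2004; Lu et al., 2016] and with experts [Srinivas et al., 2022; Peng and Rubinstein, 2023]. Lower bounds for regret do not directly apply here, since a scheme may satisfy (2) by switching between empty and full sets while suffering linear regret. For $\alpha=1/2$, such a scheme is an online vector balancing rule. Theorem 2 thus also characterizes the memory of deterministic online balancing in any normed space.

Our proofs borrow several ideas. Halving and merge-and-reduce come from the construction of coresets [Bentley and Saxe, 1980; Matoušek, 1995]; Karnin and Liberty [2019] describe both, including unbiased halving. Those constructions keep the surviving points. Our converse discards all the points and keeps only the states of the balancing rule. Proposition 1 adapts the comparison of Las Vegas and deterministic one-way protocols by Ďuriš et al. [1997]. Lemma 3 adapts the separator argument of Indyk [2001], and Lemma 4 uses the convex separation idea of Artstein et al. [2004b]. Theorem 1 builds on the spectral analysis of random features [Bach, 2017].

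## 5 Conclusion and Limitations

We have shown that metric entropy determines the memory needed for worst-case deterministic localized risk control, and that statistical guarantees can cost much less. The logarithmic factors have not been optimized. We count only data-dependent memory, and the codebooks of compressed L-ARC need not be efficient to store or search. The converse also relies on the guarantee being deterministic. If (2) is only required almost surely for each weight, a memoryless scheme meets it by returning the empty set with probability $\alpha$ and the full set otherwise. The memory of randomized schemes that must also return informative sets is not settled here.

## Appendix A: Proof of Theorem 1

We obtain statistical gap $9\varepsilon$ and marginal gap $2\varepsilon$; the theorem follows by rescaling. Set $\lambda=\varepsilon^2$ and $D=2/\varepsilon$.

**Features.** The tape holds $N=\lceil C_0\varepsilon^{-2}\rceil$ independent centered Gaussian processes $\xi_i$ with covariance $k$, in jointly measurable versions. Define
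$$\phi(x)=N^{-1/2}(\xi_1(x),\dots,\xi_N(x)),\qquad\psi(x)=\big(1,\ \phi(x)\mathbb 1\{\|\phi(x)\|_2\le1/\varepsilon\}\big).$$
Then $\|\psi(x)\|_2\le D$. Since $\mathbb E\|\phi(X)\|_2^2\le1$, the discarded part of $\phi(X)$ has expected norm at most $\varepsilon$.

We use the following result of Koltchinskii and Lounici [2017]. Let $\hat\Sigma$ be the sample covariance of $N$ independent centered Gaussian vectors in a separable Hilbert space, with covariance $\Sigma$. If $\|\Sigma\|_{\rm op}\le1$, $\operatorname{tr}\Sigma\le n$ and $1\le n\le N$, then $\|\hat\Sigma-\Sigma\|_{\rm op}=O(\sqrt{n/N})$ with probability at least $1-e^{-n}$.

Let $A$ and $\hat A$ be the covariance and sample covariance of the $\xi_i$ in $L^2(P_X)$, so that $\operatorname{tr}A\le1$. Apply the result to $(A+\lambda)^{-1/2}\xi_i$ with $n=\varepsilon^{-2}$. For large $C_0$, with probability at least $1-\varepsilon$, we get $A-\hat A\preceq(A+\lambda)/2$, that is, $A\preceq2\hat A+\lambda$. On this event, simultaneously for all $|h|\le1$,
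$$\|\mathbb E_X[h(X)k(X,\cdot)]\|_{\mathcal H}\le\sqrt2\,\|\mathbb E_X[h(X)\phi(X)]\|_2+\varepsilon.\tag{7}$$

**Update.** Let $\eta=\varepsilon^4/(4\rho^2D^6)$, $\beta_1=0$, $g_t=\beta_t^\top\psi$, and
$$\beta_{t+1}=\operatorname{round}\big((1-\eta\lambda)\beta_t+\eta z_t\psi(X_t)\big).$$
Each coordinate is rounded toward zero on a grid of mesh $\eta^2D/\sqrt{N+1}$. By (4), the squared norm before rounding is at most $(1-\eta\lambda)\|\beta_t\|_2^2+3\eta$. All iterates, before and after rounding, therefore have norm at most $\sqrt3/\varepsilon\le D$. This proves the memory bound. Summing the first coordinate of the update gives, on every sequence,
$$\Big|\frac1T\sum_{t\le T}z_t\Big|\le\frac{D}{\eta T}+\sqrt3\,\varepsilon+\eta D\le\frac D{\eta T}+2\varepsilon.$$

**Convergence.** Fix the tape and let
$$F(\beta)=\mathbb E_X\big[\psi(X)\big(r(X,\beta^\top\psi(X))-\alpha\big)\big].$$
This map is $\rho D^2$-Lipschitz and is the negative gradient of a convex function. Minimizing that function plus $\lambda\|\beta\|_2^2/2$ gives a point with $F(\beta^*)=\lambda\beta^*$. By (4), $\lambda\|\beta^*\|_2^2=F(\beta^*)^\top\beta^*\le1$, so $\|\beta^*\|_2\le D$ and $\|F(\beta^*)\|_2\le\varepsilon$.

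The direction $z_t\psi(X_t)-\lambda\beta_t$ has norm at most $2D$. The inner product of its conditional mean with $\beta_t-\beta^*$ is at most $-\lambda\|\beta_t-\beta^*\|_2^2$. Rounding changes the squared distance to $\beta^*$ by at most $4\eta^2D^2$. Hence
$$\mathbb E\|\beta_{t+1}-\beta^*\|_2^2\le(1-2\eta\lambda)\,\mathbb E\|\beta_t-\beta^*\|_2^2+8\eta^2D^2.$$
It follows that $\limsup_t\mathbb E\|F(\beta_t)\|_2\le\varepsilon+2\rho D^3\sqrt{\eta/\lambda}=2\varepsilon$. Now apply (7) to $h(x)=r(x,g_t(x))-\alpha$. Including the discarded features and the failure event, the statistical gap is at most $3\sqrt2\,\varepsilon+2\varepsilon\le9\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Lower Bound

Fix an $M$-bit scheme with worst-case gap at most $\varepsilon$. Fix its tape and set all labels to one value. Then $L_t\in\{0,1\}$ and $q_{t+1}$ are functions of $(t,q_t,X_t)$, which is all that we use.

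Let $\mathcal X_0\subseteq\mathcal X$ be finite. For a word $u$ over $\mathcal X_0$, let $|u|$ be its length and $[u]$ the sum of the point masses of its letters. For nonempty $u$, run the scheme on the periodic sequence $uuu\cdots$. Let $q^b(u)$ be the state at the start of the $b$-th copy, and let $D_b(u)$ be the sum of $z_t[X_t]$ over that copy. Define
$$\operatorname{tag}_b(u)=\big(|u|,\,q^b(u),\,q^{b+1}(u)\big),$$
$$\Delta_b(u,w)=\max\big\{\langle w,D_b(v)-D_b(v')\rangle:\ \operatorname{tag}_b(v)=\operatorname{tag}_b(v')=\operatorname{tag}_b(u)\big\}.$$
The first lemma says that the tag nearly determines the error measure.

**Lemma 1.** *For all $u$ and $w\in\mathcal W$, $\ \limsup_{B\to\infty}B^{-1}\sum_{b\le B}\Delta_b(u,w)\le2\varepsilon|u|$.*

*Proof.* Let $(v_b,v_b')$ attain the maximum, and run the scheme on $v_1v_2v_3\cdots$. Suppose that block $b$ starts in state $q^b(u)$, as it does for $b=1$. This state equals $q^b(v_b)$, and the time is $(b-1)|u|+1$. The block therefore proceeds exactly as the $b$-th copy in the periodic run on $v_b$. It contributes $D_b(v_b)$ and ends in state $q^{b+1}(v_b)=q^{b+1}(u)$. By induction, this holds for all $b$. The same is true for $v_1'v_2'\cdots$. Apply (2) to both sequences and subtract. ∎

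We next pass from error measures, whose signs are chosen by the scheme, to distributions. An *$m$-sample* is a distribution $[u]/m$ with $|u|=m$. Let
$$J_m=\lfloor a^{-1}\ln m\rfloor+1,\qquad R_m=J_m\big(2M+\log(m+1)+1\big).$$

**Lemma 2.** *Let $\mathcal A$ be a finite set of $m$-samples, and let $\mathcal W_0\subseteq\mathcal W$ be finite. There is a random partition of $\mathcal A$ into at most $2^{R_m}$ cells such that, for all $p\in\mathcal A$ and $w\in\mathcal W_0$,*
$$\mathbb E\max_{p'\text{ in the cell of }p}|\langle w,p-p'\rangle|\le3J_m\varepsilon/a.$$

*Proof.* Let $\mathcal X_0$ contain the supports of all elements of $\mathcal A$. By Lemma 1 and finiteness, there is one $B$ such that
$$\frac1B\sum_{b\le B}\Delta_b(u,w)\le3\varepsilon|u|\quad\text{whenever }1\le|u|\le m\text{ and }w\in\mathcal W_0.\tag{8}$$
Draw $b_0,\dots,b_{J_m-1}$ independently and uniformly from $\{1,\dots,B\}$. The same draws are used for every $p$.

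For $p\in\mathcal A$, fix a word $u_0$ of length $m$ with $p=\omega_0[u_0]$, where $\omega_0=1/m$. Given a nonempty word $u_j$, consider copy $b_j$ of its periodic run. Split $u_j$ into the subword $u^+$ on which the loss is one and the subword $u^-$ on which it is zero. Since $D_{b_j}(u_j)=[u^+]-\alpha[u_j]$, we have
$$[u_j]=\frac{[u^+]-D_{b_j}(u_j)}{\alpha}=\frac{[u^-]+D_{b_j}(u_j)}{1-\alpha}.$$
If $|u^+|\le\alpha|u_j|$, set $u_{j+1}=u^+$ and $\omega_{j+1}=\omega_j/\alpha$. Otherwise $|u^-|\le(1-\alpha)|u_j|$, and we set $u_{j+1}=u^-$ and $\omega_{j+1}=\omega_j/(1-\alpha)$.

In both cases, the inequality $\omega_j|u_j|\le1$ is preserved and the length shrinks by a factor of at most $1-a$. Since $m(1-a)^{J_m}<1$, the word is empty after at most $J_m$ steps. We obtain the exact identity
$$p=\sum_j\pm\,\omega_{j+1}D_{b_j}(u_j),\qquad\omega_{j+1}\le\frac1{a|u_j|},\tag{9}$$
in which the signs and weights depend only on the branches taken.

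The *message* of $p$ lists, for each step, $\operatorname{tag}_{b_j}(u_j)$ and the branch taken. There are at most $2^{R_m}$ messages, and we partition $\mathcal A$ by message. If $p'$ has the same message as $p$, their expansions (9) have the same signs, weights and tags. Hence
$$|\langle w,p-p'\rangle|\le\frac1a\sum_j\frac{\Delta_{b_j}(u_j,w)}{|u_j|}.$$
The right-hand side does not depend on $p'$. Since $u_j$ is independent of $b_j$, each summand has mean at most $3\varepsilon$ by (8). ∎

Lemma 2 treats one weight at a time, so it does not yet give a cover. We close this gap with decision trees. A *$\gamma$-tree* is a finite rooted binary tree whose leaves are distributions. Each internal node $\nu$ has two children and a weight $w_\nu\in\mathcal W$ such that $\langle w_\nu,p'-p\rangle\ge\gamma$ for all leaves $p$ under the left child and $p'$ under the right child.

**Proposition 1.** *If $\gamma\ge6J_m\varepsilon/a$, every $\gamma$-tree whose leaves are $m$-samples has at most $2^{2R_m}$ leaves.*

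*Proof.* Let the tree have $P$ leaves, and apply Lemma 2 to its leaves and weights. Say that a cell *splits* a node if it contains leaves under both children. If the cell of $p$ splits an ancestor $\nu$ of $p$, it contains some $p'$ with $|\langle w_\nu,p-p'\rangle|\ge\gamma$. By Markov's inequality, this has probability at most $1/2$.

Let $\pi_\nu(p)$ be the fraction of the leaves under $\nu$ that lie on the side of $p$. The product of $\pi_\nu(p)$ over all ancestors of $p$ is $1/P$. Let $\pi(p)$ be the product over only those ancestors that are split by the cell of $p$.

The values $\pi(p)$ sum to one over each cell. Indeed, they are the law of a walk from the root that branches with these fractions at split nodes and follows the cell at other nodes. Hence $\sum_p\pi(p)\le2^{R_m}$. On the other hand,
$$\mathbb E\ln\pi(p)\ge\frac12\sum_\nu\ln\pi_\nu(p)=-\frac12\ln P,$$
so $\mathbb E\pi(p)\ge P^{-1/2}$ by Jensen's inequality. Summing over $p$ gives $\sqrt P\le2^{R_m}$. ∎

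**Lemma 3.** *Any $P\ge2$ distributions that are pairwise more than $\delta$ apart contain the leaves of a $\gamma$-tree with at least $\sqrt P$ leaves, where $\gamma=\delta/(2I)$ and $I=\lceil\log\log P\rceil+1$.*

*Proof.* We show by induction that every subset of size $n$ yields $\sqrt n$ leaves. The case $n=1$ is trivial. For $n\ge2$, choose $w$ whose values $\langle w,p\rangle$ on the subset have range greater than $\delta$, and let $\theta$ be a median of these values. After changing the sign of $w$ if needed, some value exceeds $\theta+I\gamma$.

Let $c_i$ be the fraction of values exceeding $\theta+i\gamma$. Then $c_0\le1/2$ and $c_I\ge1/P$. There is an $i<I$ with $c_{i+1}\ge c_i^2$, since otherwise $c_I<2^{-2^I}<1/P$. Put the values at most $\theta+i\gamma$ on the left and those exceeding $\theta+(i+1)\gamma$ on the right. Both sides are nonempty. By induction, the number of leaves is at least
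$$\sqrt n\,\big(\sqrt{1-c_i}+\sqrt{c_{i+1}}\big)\ge\sqrt n\,(1-c_i+c_i)=\sqrt n.\qquad∎$$

**Proof of part (a).** For a constant $C_1$ to be chosen, let
$$K=\lceil C_1\Lambda(M+\Lambda)\rceil,\quad P=2^K,\quad m=\lceil32\varepsilon^{-2}\ln(4P)\rceil,\quad\gamma=12J_m\varepsilon/a,\quad\delta=2I\gamma,$$
with $I$ as in Lemma 3. The quantities $I$, $J_m$ and $\log(m+1)$ are all $O(\Lambda+\log C_1)$. We can therefore fix $C_1$ so large that $4R_m<K$. Then $\delta=O(\Lambda^2\varepsilon)$.

Suppose that $H(\delta)\ge K$. Since a maximal separated set is a cover, there are $P$ distributions pairwise more than $\delta$ apart. Lemma 3 gives a $\gamma$-tree with at least $\sqrt P$ leaves and at most $P$ weights. By Hoeffding's inequality and $\gamma\ge\varepsilon$, each leaf can be replaced by an $m$-sample that changes the mean of each of these weights by at most $\gamma/4$. The result is a $(\gamma/2)$-tree. Proposition 1 gives $K/2\le2R_m$, a contradiction. Hence $H(\delta)<K$. ∎

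### B.2 Upper Bound

Every element of $\mathcal S$ has the form $cp-c'p'$ with $p,p'\in\mathcal P$, $c,c'\ge0$ and $c+c'\le1$. Cover $p$ and $p'$ at radius $\delta/2$, and round $c$ and $c'$ down to multiples of $\delta/4$. This gives a $\delta$-cover of $\mathcal S$, contained in $\mathcal S$, of logarithmic size at most
$$h(\delta)=2H(\delta/2)+2\log(1+4/\delta).\tag{10}$$

We use a potential $\Psi$ with three properties:

1. $\Psi(0)=0$, $\Psi\ge0$, and $\Psi$ is 1-Lipschitz for $\|\cdot\|$.
2. $\Psi(S+z[x])\le\Psi(S)+zf_S(x)+\delta$ whenever $|z|\le1$.
3. $\|S\|\le\Psi(S)+4\delta m$ whenever $S\in m\mathcal S$.

For a kernel class, take $\Psi(S)=\sqrt{\delta^{-2}+\|S\|^2}-\delta^{-1}$ and $m\ge\delta^{-2}$. Properties 1 and 3 are immediate, and property 2 follows from concavity of the square root.

For a general class, choose for each center $\mu$ of the cover (10) a weight with $\langle w,\mu\rangle\ge\|\mu\|-\delta$. These weights and their negatives form the list in (6), with $\log Q\le h(\delta)+1$. For $S\in m\mathcal S$, they satisfy $\max_i\langle w_i,S\rangle\ge\|S\|-3\delta m$. Take
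$$\Psi(S)=\frac1\delta\ln\Big(\frac1Q\sum_ie^{\delta\langle w_i,S\rangle}\Big),\qquad m\ge\delta^{-2}\ln Q.$$
Nonnegativity follows from symmetry and Jensen's inequality, and property 2 is Hoeffding's lemma. Property 3 follows from $\Psi(S)\ge\max_i\langle w_i,S\rangle-\delta^{-1}\ln Q$. In both cases, let $m=2^J$ be the smallest admissible power of two.

Consider one epoch, with true error measure $S$ and final stored measure $\hat S\in m\mathcal S$. Level $j$ performs $m/2^j$ roundings, each with error at most $2^j\delta/(J+1)$. The rounding errors thus total at most $\delta m$. Properties 1 and 2 give
$$0\le\Psi(\hat S)\le\sum_tz_tf_{\hat S_t}(X_t)+2\delta m.\tag{11}$$
By (4) and (5), each term of the sum is at most $1/\Gamma$. With property 3,
$$\|S\|\le\|\hat S\|+\delta m\le m(1/\Gamma+7\delta).$$

Choose $\Gamma=2/\varepsilon$ and $\delta=\tau\varepsilon/14$, with $\tau=1$ for the theorem. Every complete epoch contributes at most $\varepsilon m$, and an incomplete one at most $m$. The gap at time $T$ is therefore at most $\varepsilon+m/T$. The memory, including the position in the epoch, is at most
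$$(J+1)\big\lceil h(\delta/(J+1))\big\rceil+J.\tag{12}$$
Since $m=O((h(\delta)+1)/\delta^2)$ and $J=O(\Lambda)$, part (b) follows.

Finally, for the miscoverage loss, $-z_t$ is a subgradient of the pinball loss at $g_t(X_t)$. The excess pinball loss over $g^0$ in one epoch is thus at most $-\Gamma\sum_tz_tf_{\hat S_t}(X_t)$. By (11), this is at most $2\Gamma\delta m\le\tau m$. ∎

## Appendix C: Proof of Theorem 3

We identify each measure with its embedding in $\mathcal H$. By sampling, every distribution is within $m^{-1/2}$ of an $m$-sample. Let $H_1(\delta)$ be the metric entropy of the set of point masses. The first lemma replaces Lemma 3.

**Lemma 4.** *Let $\mathcal A\subseteq\mathcal P$ and $0<\delta<2$. If every $(\delta/4)$-tree with leaves in $\mathcal A$ has at most $P$ leaves, then $\mathcal A$ has a $\delta$-cover, contained in $\mathcal A$, of size at most $P^{\lceil\log(2/\delta)\rceil}$.*

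*Proof.* Let $r\ge2\delta$. Let $p_1,\dots,p_n\in\mathcal A$ lie within $r$ of a point $o$ and be pairwise more than $r/2$ apart. Order them by increasing distance from $o$. For $i<j$,
$$2\langle p_j-o,p_j-p_i\rangle_{\mathcal H}=\|p_j-p_i\|^2+\|p_j-o\|^2-\|p_i-o\|^2\ge r^2/4.$$
The unit vector along $p_j-o$ thus separates $p_j$ from all earlier points by at least $r/8\ge\delta/4$. Splitting off $p_n,p_{n-1},\dots$ in turn gives a $(\delta/4)$-tree, so $n\le P$. Hence the part of $\mathcal A$ in any ball of radius $r$ is covered by $P$ balls of radius $r/2$ centered in $\mathcal A$. Iterate, starting from $r=2^{\lceil\log(2/\delta)\rceil}\delta\ge2$. ∎

For $\delta\ge2$, one ball suffices. The next lemma refines a coarse cover of all distributions using a fine cover of single points. It removes the logarithmic factor from the gap.

**Lemma 5.** *Let $0<\delta\le1/2$, $\Delta>0$, $\zeta\ge0$ and $J=\lceil\log\delta^{-2}\rceil$. Then*
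$$H(2\zeta+4\delta)\le\big\lceil J\Delta^2/\delta^2\big\rceil\,\big(H_1(\zeta)+2JH(\Delta)\big).$$

*Proof.* Approximate $p\in\mathcal P$ within $\delta$ by a $2^J$-sample $\bar p$. Place its points at the leaves of a complete binary tree. For an internal node $\nu$, let $e_\nu$ be half the difference of the empirical distributions under its two children. Define $\hat e_\nu$ in the same way after replacing these two distributions by centers of a smallest $\Delta$-cover. Then $\|e_\nu-\hat e_\nu\|\le\Delta$.

Follow a uniformly random path from the root, with nodes $\nu_j$, independent signs $\xi_j$ indicating the child chosen, and endpoint $X$. Since $[X]=\bar p+\sum_j\xi_je_{\nu_j}$, the random measure
$$Z=[X]-\sum_j\xi_j\hat e_{\nu_j}=\bar p+\sum_j\xi_j(e_{\nu_j}-\hat e_{\nu_j})$$
differs from $\bar p$ by a sum of martingale differences. It has mean $\bar p$, and $\mathbb E\|Z-\bar p\|^2\le J\Delta^2$. Some average of $K=\lceil J\Delta^2/\delta^2\rceil$ realizations of $Z$ is therefore within $\delta$ of $\bar p$.

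Now replace each $[X]$ by a center of a smallest $\zeta$-cover of the point masses. Each realization is then specified by one such center and $J$ ordered pairs of coarse centers. The possible averages form a set of logarithmic size at most $K(H_1(\zeta)+2JH(\Delta))$ that does not depend on $p$. This set covers $\mathcal P$ at radius $\zeta+2\delta$. Moving its elements into $\mathcal P$ at most doubles the radius. ∎

**Lower bound.** Suppose an $M$-bit scheme has gap at most $\varepsilon$. Proposition 1 with $m=1$ and Lemma 4 give
$$H_1(24\varepsilon/a)=O(\Lambda(M+1)).$$
Next let $m=\lceil\varepsilon^{-2}\rceil$ and $\Delta=24J_m\varepsilon/a+8\varepsilon=O(\Lambda\varepsilon)$. Replacing the leaves of a $(\Delta/4)$-tree by $m$-samples reduces its separation by at most $2\varepsilon$. By Proposition 1, it has at most $2^{2R_m}$ leaves. Lemma 4 gives
$$H(\Delta)=O(\Lambda R_m)=O(\Lambda^3(M+1)).$$
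Lemma 5 with $\delta=\varepsilon$ and $\zeta=24\varepsilon/a$ now yields $H((48/a+4)\varepsilon)=O(\Lambda^7(M+1))$.

**Upper bound.** Assume $H(\varepsilon/4)<\infty$. Let $\mathcal X'$ be a maximal set of inputs whose point masses are pairwise more than $\varepsilon/2$ apart, and use primes for entropies over $\mathcal X'$. Both $H_1'(0)=\log|\mathcal X'|$ and $H'(\varepsilon/2)$ are at most $H(\varepsilon/4)$. Lemma 5 with $\zeta=0$ and $\Delta=\varepsilon/2$ gives, for any fixed $c\in(0,1]$,
$$H'(c\varepsilon/\Lambda)=O(\Lambda^4H(\varepsilon/4)).$$

Run the kernel version of compressed L-ARC with target gap $\varepsilon/2$, replacing each input by its nearest point in $\mathcal X'$ when computing the threshold and the update. Inequality (4) is unaffected, and the replacement changes each $w(X_t)$ by at most $\varepsilon/2$. The gap is thus at most $\varepsilon$. Since $J=O(\Lambda)$ for the kernel potential, (12) gives a memory of $O(\Lambda^5(H(\varepsilon/4)+1))$ bits. ∎

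## Appendix D: Proofs for the Examples

For Corollary 1, Theorem 3 reduces the worst-case claims to estimates of $H$.

**Upper estimates.** The map $x\mapsto k(x,\cdot)$ is $\sqrt{2/l}$-Lipschitz. Sampling $O(\delta^{-2})$ points and rounding them to a net of the ball gives
$$H(\delta)=O\big(d\,\delta^{-2}\log(2/(l\delta))\big).$$
For fixed $d$, cover $\mathcal X$ by $O(l^{-d/2})$ balls of radius $\sqrt l$. The $j$-th derivative of $x\mapsto k(x,\cdot)$ in a unit direction has squared norm $(2j)!/(j!\,l^j)$. On each ball, the Taylor remainder of order $j$ is thus at most $2^j/\sqrt{j!}$. All embeddings therefore lie within $\delta/4$ of a subspace of dimension $O(l^{-d/2}\log^d(1/\delta))$. Hence $H(\delta)=O(l^{-d/2}\log^{d+1}(1/\delta))$.

**Lower estimates in (a) and (c).** Let $r=\sqrt{l\ln(2/\varepsilon^2)}$. By volume, $\mathcal X$ contains $U\ge r^{-d}$ points pairwise at least $r$ apart. Their mutual kernel values are at most $\varepsilon^2/2$, so any subset of at most $\varepsilon^{-2}$ of them has a Gram matrix with all eigenvalues at least $1/2$.

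Let $\delta=C\varepsilon$, with $C\ge1$ from Theorem 3, and let $m=\lfloor\min\{U/8,1/(9\delta^2)\}\rfloor$. If $m=0$, then $U<8$ and the lower bound in (a) is trivial. Otherwise, form $m$ disjoint groups of $n=\lfloor U/m\rfloor$ points. A greedy code gives at least $(n/4)^{m/2}$ ways to choose one point per group such that any two choices differ in at least $m/2$ groups. The corresponding $m$-samples are at least $(2m)^{-1/2}>2\delta$ apart. Therefore
$$H(C\varepsilon)\ge\frac m2\log\frac n4.$$
This proves (a), since $n\ge8$. In (c), we have $U\ge2^d$ and $n/4\ge2^{d/2}$, so the bound is of order $d/\varepsilon^2$.

**Lower estimate in (b).** On the unit sphere, $k(x,x')-2l^{-2}e^{-2/l}(x^\top x')^2$ is a positive semidefinite kernel. The distance between two distributions on the sphere is thus at least a constant, depending on $l$, times the Frobenius distance between their second-moment matrices. For $m\le d/2$, there are $e^{cmd}$ orthogonal projections of rank $m$ that are pairwise at least $c\sqrt m$ apart in Frobenius norm, with $c>0$ absolute [Pajor, 1998]. Each projection divided by $m$ is the second-moment matrix of the uniform distribution on an orthonormal basis of its range. Taking $m$ to be a small multiple of $\varepsilon^{-2}$ gives $H(C\varepsilon)=\Omega(d/\varepsilon^2)$.

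**Statistical claim in (c).** The upper bound is Theorem 1. For the lower bound, let $P_X$ be uniform on $n=\lfloor a^2/(33\varepsilon^2)\rfloor$ of the $U$ points above. At each point, an independent fair bit determines whether the score is uniform on $[0,1/2]$ or on $[1/2,1]$.

For any threshold, one of these two choices gives a conditional risk in $\{0,1\}$. Hence a fixed threshold function misses the target by at least $a$ on at least $n/4$ points, except with probability $e^{-n/8}$. In that case its gap is at least $a/\sqrt{8n}$.

For a given time and tape, the scheme has at most $2^M$ threshold functions. If $2^Me^{-n/8}\le1/2$, its expected gap, averaged over the bits, is at least $a/\sqrt{32n}>\varepsilon$ at every time. One of the finitely many choices of bits then violates (1). Thus $M=\Omega(\varepsilon^{-2})$. ∎

**Overlapping groups.** Take $2^{\Omega(N)}$ words $x_j\in\{0,1\}^N$ at pairwise Hamming distance at least $N/4$. The weight $w_j(x)=N^{-1}\sum_i(2x_{j,i}-1)x_i$ lies in the absolutely convex hull of the coordinates. The difference $w_j(x_j)-w_j(x)$ is the normalized Hamming distance between $x_j$ and $x$. Splitting off one word at a time thus gives a $(1/4)$-tree of point masses. For $\varepsilon\le a/24$, Proposition 1 with $m=1$ gives $4M+4=\Omega(N)$. ∎
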